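# How hard can a rule make it to control a group?

Claude

*Autonomous unpublished manuscript*

## Abstract

In group identification, $n$ individuals report who among them is qualified, and a social rule reaches a verdict on each. We consider a chair who wants to change the verdicts on a constant fraction of a given group of $m$ individuals, and who may add, delete, or dictate the ballots of $k$ others. We determine how large a budget $k$ the best rule can force when sincere opinions are uniformly random, $m\le n^\gamma$ for a constant $\gamma<1$, and rules are symmetric and react to a lead of order $\sqrt n$. The answer is $\sqrt n$ for independent or monotonic rules and, up to logarithmic factors, $\sqrt{nm}$ for arbitrary rules. A polynomial-time rule achieves $\max\{\sqrt n,m\}$, and under the planted clique conjecture no polynomial-time rule improves on this by a factor $n^\varepsilon$. Under that conjecture, therefore, computational hardness helps the chair. For $m=\sqrt n$, insisting on an efficiently computable rule lowers the price of control from about $n^{3/4}$ to about $n^{1/2}$.

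## 1 Introduction

A community often has to decide which of its own members deserve some status, for instance which agents can be trusted with a task. In *group identification* [15], every individual gives an opinion on every individual, and a social rule selects the socially qualified ones. The best known rules are the consent rules of Samet and Schmeidler [18], which compare an individual's support with a quota, and the consensus-start-respecting and liberal-start-respecting rules [9], which grow the qualified set step by step.

Following the approach of Bartholdi, Tovey, and Trick [2] to elections, Yang and Dimitrov [21] asked whether computational complexity protects these rules from a chair who wants a group $S$ to be qualified. They proved that many of the resulting control problems are NP-hard, and they compared the rules by their resistance. They also proposed studying quotas that grow with the society. Such results concern a few rules and their worst-case profiles. They leave open how much protection is attainable at all, and whether complexity supplies any of it on typical profiles.

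In this paper we optimize over the rule. The sincere opinions of $n$ individuals are random, and the chair may add, delete, or instruct $k$ individuals. A rule *protects* a group of size $m$ if the chair can change the verdicts on only $o(m)$ of its members. To exclude rules that ignore the votes, we require a rule to be *responsive*: like majority, it must react to a lead of order $\sqrt n$. Table 1 gives our results.

**Table 1.** Budgets against which a symmetric responsive rule can protect groups of size $m\le n^\gamma$, where $\gamma<1$ and $\varepsilon>0$ are constants. The positive results hold under every independent culture (Section 2.1). The negative results are for uniformly random opinions, and hold even if the chair can only add individuals and dictate their ballots. The entry marked PC assumes the planted clique conjecture.

| Class of rules | Some rule protects if | No rule protects if |
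|---|---|---|
| independent or monotonic | $k=o(\sqrt n)$ (Thm. 1) | $k/\sqrt n\to\infty$ (Thm. 2) |
| polynomial-time | $k=o(\max\{\sqrt n,m\})$ (Thm. 3) | $k\ge n^\varepsilon\max\{\sqrt n,m\}$ (Thm. 6, PC) |
| all | $k=o(\sqrt{nm/\ln n})$ (Thm. 4) | $k\ge\sqrt{nm}\,\ln n$ (Thm. 5) |

In this model each of the two classical axioms, independence and monotonicity, makes a large group as cheap to control as one person. Without them, a simple procedural rule is polynomially more resistant for $m\ge n^{1/2+\varepsilon}$, although it agrees with majority on almost all sincere profiles.

Our main result is the gap between the last two rows. Under the planted clique conjecture, the best protection is out of reach of every efficient rule. The gap also appears for the goal of [21], which is to have *all* of $S$ qualified. Let $m=\lfloor n^{1/2-\varepsilon}\rfloor$, and consider rules that agree with majority on almost all profiles. One efficient attack with $n^{1/2+\varepsilon}$ recruits defeats every such polynomial-time rule (Theorem 7), whereas an exponential-time rule withstands nearly $n^{3/4-\varepsilon/2}$ recruits.

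Work on group identification since [21] has treated bribery, destructive goals, parameterized complexity, and restricted domains [3, 10, 14, 22], for particular rules and in the worst case. We know of no earlier bounds over all rules. For a single yes/no question, majority is known to be the balanced rule most resilient to adversarial changes of votes [11, Proposition 2.3]. The separations in Table 1 arise only when many verdicts are attacked together.

Our methods owe much to robust statistics. The rules in Section 4 adapt spectral filtering [8] and resilience [19]. Liu and Moitra [16] used filtering to protect rank aggregation under the Mallows model. Iverson et al. [13] study how far corruption can move a Gaussian mean estimate, which is close to our notion of damage.

The closest hardness result is that of Brennan and Bresler [4] for robust sparse mean estimation, based on variants of the planted clique conjecture. From them we take the idea of spreading a planted signal with a centered matrix. We also use the Gaussian conversion and cloning tools of [5, 17]. Our setting has no population parameter to estimate, and the rule need not be an estimator. The additional ingredient is a move that exchanges a target's margin for an asymptotically independent one while the sincere ballots stay exactly uniform. We show that the individuals moved in this way cannot be recognized, even when there are far more than $\sqrt n$ of them.

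That complexity can favor a cheater has been observed for financial products [1] and classifiers [6]. In voting, Hillebrand et al. [12] prove a worst-case computational barrier for differentially private versions of one rule, STV.

Section 2 gives the model. Section 3 treats independent and monotonic rules, Section 4 constructs two procedural rules, and Section 5 bounds what any rule can do. Section 6 proves the limit for polynomial-time rules, and Section 7 lists open questions.

## 2 Basic notation and definitions

Matrix norms are spectral norms, and $\mathbf 1$ is the all-ones vector. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. Inequalities between growing parameters are meant for large $n$.

### 2.1 Social rules

A *profile* over a set $N$ is a map $\varphi:N\times N\to\{0,1\}$, where $\varphi(j,a)=1$ means that $j$ qualifies $a$. We identify it with the matrix of signs $x_{ja}=2\varphi(j,a)-1$. Row $j$ is the *ballot* of $j$. The *margin* of $a$ in a society $V\subseteq N$ is $\sum_{j\in V}x_{ja}$.

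A *social rule* $f$ selects a set $f(\varphi,V)\subseteq V$ using only the opinions within $V$. All rules in this paper are deterministic and *symmetric*: renaming the individuals renames the outcome. When $f$ and $V$ are understood, $F(\varphi,a)$ is the indicator of $a\in f(\varphi,V)$. The *majority rule* qualifies the individuals with positive margin.

A rule is *independent* if $F(\varphi,a)$ depends only on column $a$. It is *monotonic* if $\varphi\le\psi$ entrywise implies $f(\varphi,V)\subseteq f(\psi,V)$. Under the *consent rule* with quotas $s,t$, a person who qualifies herself is qualified exactly when she has at least $s$ supporters. A person who disqualifies herself is disqualified exactly when she has at least $t$ opponents. Consent rules are independent, and the two rules of [9] are monotonic.

**Cultures.** In an *independent culture*, each $a$ has a *popularity* $p_a\in[0,1]$, and the entries $\varphi(j,a)$ are independent with mean $p_a$. *Impartial culture* (IC) is the case in which every popularity is $1/2$.

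**Responsiveness.** In a society of size $v$, let $P_v(c)$ be the probability that $a$ is socially qualified when $p_a=(1+c/\sqrt v)/2$ and all other popularities are $1/2$. A rule is *responsive* if for some rational $c>0$,
$$\liminf_{v\to\infty}\bigl(P_v(c)-P_v(0)\bigr)>0 .$$
By the central limit theorem, majority is responsive, and so is every consent rule with a quota equal to $v/2+O(\sqrt v)$. Consent rules with constant quotas are not responsive. Under IC they follow each person's opinion of herself with probability tending to one.

With $\theta=c/\sqrt v$ and $L_a=\prod_{j\in V}(1+\theta x_{ja})$, we have under IC
$$P_v(c)=\mathbb E[L_aF(\varphi,a)],\qquad \mathbb E L_a^2=(1+\theta^2)^v\le e^{c^2}. \tag{1}$$

### 2.2 Group control

The population $N$ consists of a society $T$ of $n$ individuals and $n$ outsiders. The sincere profile $\varphi$ over $N$ is random. The target group $S\subseteq T$ is fixed in advance and has size $m=m(n)$. Throughout, $1\le m\le n^\gamma$ for a constant $\gamma<1$. The chair sees $\varphi$ and has a budget $k=k(n)$.

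**Attack.** A *$k$-attack* is a pair $(\psi,V)$ for which there is a set $K\subseteq N\setminus S$ with $|K|\le k$ such that $V\triangle T\subseteq K$ and $\psi$ has the same ballots as $\varphi$ outside $K$.

**Recruitment.** A $k$-attack is a *recruitment* if $K$ consists of outsiders and $V=T\cup K$.

Attacks cover adding, deleting, and bribing. A recruitment is group control by adding individuals in the sense of [21], with newcomers whose ballots suit the chair.

The *damage* is the maximum over all $k$-attacks of
$$\bigl|S\cap\bigl(f(\psi,V)\triangle f(\varphi,T)\bigr)\bigr|.$$
The rule *protects* against budget $k$ if the expected damage is $o(m)$. Protection against recruitments is defined in the same way. Both properties are preserved when the budget decreases.

### 2.3 The planted clique problem

Let $G(v,1/2)$ be the uniformly random graph on $v$ vertices. Let $G(v,1/2,u)$ be obtained from it by turning a uniformly random set of $u$ vertices into a clique.

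**Planted clique conjecture.** Let $\delta>0$ and $u(v)\le v^{1/2-\delta}$. For every randomized polynomial-time algorithm and all large $v$, its acceptance probabilities on $G(v,1/2)$ and $G(v,1/2,u(v))$ differ by at most $1/2$.

This is a standard assumption in average-case complexity; see [4, 7]. We use it only in Section 6.

## 3 Independent and monotonic rules

We begin with two lemmas that are used throughout. The first derives protection from accurate margins. Write $\mu^*(a)=\frac1n\sum_{j\in T}x_{ja}$ for the mean sincere opinion on $a$.

**Lemma 1.** *Consider an independent culture and a rule of the form $f(\psi,V)=\{a\in V:\nu_a(\psi,V)>0\}$. Suppose that $\varepsilon_n\to0$ and that, with probability $1-o(1)$, every $k$-attack satisfies*
$$\sum_{a\in S}|\nu_a(\psi,V)-\mu^*(a)|\le\varepsilon_n m/\sqrt n .$$
*Then $f$ protects against budget $k$.*

*Proof.* Fix $\eta>0$. Uniformly in $p_a$, we have $\Pr(|\mu^*(a)|\le\eta/\sqrt n)\le\eta+o(1)$. This follows from the Berry–Esseen theorem if $p_a\in[1/4,3/4]$, and from Hoeffding's inequality otherwise. In each attack, at most $\varepsilon_nm/\eta$ members of $S$ have an error above $\eta/\sqrt n$. For members in neither of these two sets, $\nu_a$ has the sign of $\mu^*(a)$. Doing nothing is also an attack, so the expected damage is at most $(\eta+2\varepsilon_n/\eta+o(1))m$. Finally, $\eta$ is arbitrary. ∎

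The second lemma restates protection for randomly placed targets and instructed individuals.

**Lemma 2.** *Suppose that under IC the rule $f$ protects against recruitments with budget $k=o(n)$. Let $\varphi$ be an IC profile on a society $V$ of size $v=n+k$. Let $K^*,D\subseteq V$ be random sets such that*

- *$\varphi$, $K^*$, and $D$ are mutually independent;*
- *$|K^*|\le k$ with probability $1-o(1)$;*
- *$D$ is a uniformly random set of a prescribed size, which is at least $2m$.*

*Let $\psi$ be any random profile that differs from $\varphi$ only in ballots of $K^*$. If $a$ is then drawn uniformly from $D$, we have $\Pr(F(\psi,a)\ne F(\varphi,a))=o(1)$.*

*Proof.* Discard the event $|K^*|>k$, and enlarge $K^*$ by a fixed method to a set $K$ of size $k$. Since $\mathbb E|D\cap K|=|D|k/v=o(|D|)$, with probability $1-o(1)$ we have $a\notin K$ and $|D\setminus K|\ge m$. On that event let $S$ consist of $a$ and $m-1$ further random members of $D\setminus K$.

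The pair $(K,S)$ is independent of $\varphi$, and $a$ is uniform in $S$ given $\varphi,\psi,K,S$. For $T=V\setminus K$, both $(\varphi,V)$ and $(\psi,V)$ are recruitments. The number of members of $S$ on which their outcomes differ is therefore at most twice the damage. By symmetry, its expectation is $o(m)$. ∎

**Theorem 1.** *Under every independent culture, majority protects against every budget $k=o(\sqrt n)$.*

*Proof.* An attack changes each margin by at most $2k$. Apply Lemma 1 with $\nu_a$ equal to the margin divided by $n$. ∎

No responsive consent rule does better, however large the group is.

**Theorem 2.** *Let $f$ be responsive, and either independent or monotonic. If $k/\sqrt n\to\infty$, then under IC $f$ does not protect against recruitments with budget $k$.*

*Proof.* We may assume $k=o(n)$. Let $c$ witness responsiveness, and let $|V|=v=n+k$. Put each individual into $K^*$ independently with probability $c/\sqrt v$. Obtain $\psi$ by letting the members of $K^*$ qualify everybody.

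Let $\psi^a$ be the profile in which this change is made only in column $a$. Either axiom gives $F(\psi,a)\ge F(\psi^a,a)$. In $\psi^a$ the popularity of $a$ is $(1+c/\sqrt v)/2$, so $\mathbb EF(\psi,a)\ge P_v(c)$. If $f$ protected, Lemma 2 with $D=V$ would give $\mathbb EF(\psi,a)=P_v(0)+o(1)$, a contradiction. ∎

## 4 Procedural rules

The attack in Theorem 2 is conspicuous, since many ballots are identical. We now define two rules that discard suspicious ballots and then use the remaining votes.

Fix a society $V$ of size $v$, and put $q=\lceil\log_2v\rceil+1$. For nonempty $W\subseteq V$, let $\mu_W\in\mathbb R^V$ be the mean of the ballots $x_j$ with $j\in W$. Let $X_W$ be the $W\times V$ matrix with rows $x_j-\mu_W$. These rows sum to zero, so for $\emptyset\ne G\subseteq W$,
$$\mu_G-\mu_W=-\frac1{|G|}\sum_{j\in W\setminus G}(x_j-\mu_W). \tag{2}$$

**Spectral screening rule.** Start with $W=V$, and give everybody penalty $0$. Repeat the following round at most $\lfloor v/(2q)\rfloor$ times.

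1. Put $Q=X_WX_W^{\mathsf T}$. Stop if $\operatorname{tr}Q^q\le400v\operatorname{tr}Q^{q-1}$.
2. Add $(Q^q)_{jj}/\operatorname{tr}Q^q$ to the penalty of each $j\in W$.
3. Remove from $W$ everybody whose penalty is at least $1$.

At the end, qualify those $a\in V$ with $\mu_W(a)>0$.

**Exhaustive screening rule.** Put $b(r,u)=4\sqrt{u(1+u/r)\ln v}$. Call a nonempty set $W\subseteq V$ *regular* if
$$\sum_{a\in C}|\mu_R(a)-\mu_W(a)|\le2b(|R|,|C|)\qquad\text{for all nonempty }R\subseteq W,\ C\subseteq V. \tag{3}$$
Let $\nu$ be the average of $\mu_W$ over the regular sets of maximum size. If that size is less than $v-v/(2q)$, take $\nu=\mu_V$ instead. Qualify those $a$ with $\nu_a>0$.

Both rules are symmetric. The first runs in polynomial time in exact rational arithmetic, and the second runs in polynomial space. A round of the first rule distributes total penalty $1$, so it removes at most as many ballots as it performs rounds. Thus neither rule overrules a margin of absolute value above $v/(2q)$, on any profile.

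**Theorem 3.** *Under every independent culture, the spectral screening rule coincides with majority on the sincere profile with probability $1-o(1)$, and it protects against every budget $k=o(\max\{\sqrt n,m\})$. In particular, it is responsive.*

*Proof.* Let $X$ be the sincere $2n\times2n$ matrix. For fixed unit vectors $y,y'$, Hoeffding's inequality gives
$$\Pr\bigl(y^{\mathsf T}(X-\mathbb EX)y'>\sqrt{18n}\bigr)\le e^{-9n}.$$
The unit sphere has a $1/4$-net of size at most $9^{2n}$, and the norm is at most twice the maximum over pairs from that net. Hence $\|X-\mathbb EX\|^2\le72n$ with probability $1-o(1)$. Assume this event. The rows of $\mathbb EX$ are equal, and centering is an orthogonal projection. So every centered submatrix of sincere ballots has squared norm at most $72n\le80v$.

Consider an attack with set $K$, and a round in which the rule does not stop. Put $G=W\setminus K$. Let $y$ be a unit eigenvector of $Q$ with eigenvalue $\lambda>0$. Then $y=X_Wy'/\sqrt\lambda$ for a unit vector $y'$, and the entries of $y$ sum to zero.

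Split the restriction of $y$ to $G$ into its centered part and its constant part. The centered part is $X_Gy'/\sqrt\lambda$, whose squared norm is at most $80v/\lambda$. The constant part has squared norm
$$\frac1{|G|}\Bigl(\sum_{j\in W\cap K}y_j\Bigr)^2\le\frac k{|G|}\le\frac14 .$$
Summing over an orthonormal eigenbasis, the penalty that $G$ receives in this round is at most
$$\frac{80v\operatorname{tr}Q^{q-1}}{\operatorname{tr}Q^q}+\frac14<\frac12 .$$
So $K$ receives more than $1/2$ per round. No individual accumulates penalty $2$, so there are at most $4k$ rounds. For $K=\emptyset$ there are none, which proves the first claim.

In general at most $4k$ ballots are removed, and the limit on rounds is not reached. When the rule stops, Hölder's inequality gives
$$\operatorname{tr}Q^q\le400v\cdot v^{1/q}(\operatorname{tr}Q^q)^{1-1/q},$$
so $\|X_W\|^2\le800v$. The final set $G=W\setminus K$ lies in $T$ and satisfies $|W\setminus G|\le k$ and $|T\setminus G|\le5k$. Apply (2) to $G\subseteq W$ in the attacked profile and to $G\subseteq T$ in the sincere profile. On the columns in $V$ this yields
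$$\|\mu_W-\mu^*\|_2=O(\sqrt{k/n}),\qquad\|\mu_W-\mu^*\|_\infty=O(k/n).$$
The total error on $S$ is therefore $\frac m{\sqrt n}\cdot O(\min\{\sqrt{k/m},\,k/\sqrt n\})$, and Lemma 1 applies. ∎

**Theorem 4.** *Under every independent culture, the exhaustive screening rule coincides with majority on the sincere profile with probability $1-o(1)$, and it protects against every budget $k=o(\sqrt{nm/\ln n})$. In particular, it is responsive.*

*Proof.* Fix sets $R,C\subseteq N$ of sizes $r,u\ge1$ and signs $(\sigma_a)_{a\in C}$. By Hoeffding's inequality,
$$\sum_{j\in R,\,a\in C}\sigma_a(x_{ja}-\mathbb Ex_{ja})\le4\sqrt{ru(r+u)\ln(n/2)}$$
fails with probability at most $(n/2)^{-8(r+u)}$. There are at most $(4n)^{r+u}$ choices with these sizes. So with probability $1-o(1)$ all these inequalities hold. Since $v\ge n/2$, the sincere means then satisfy
$$\sum_{a\in C}|\mu_R(a)-(2p_a-1)|\le b(|R|,|C|).$$
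As $b$ decreases in its first argument, every set of sincere ballots satisfies (3). This proves the first claim.

After an attack, $V\setminus K$ is regular and $k\le v/(2q)$. So $\nu$ is an average of means $\mu_W$ of regular sets with $|V\setminus W|\le k$. For such a $W$, the set $G=W\setminus K$ lies in $T$, with $|W\setminus G|\le k$ and $|T\setminus G|\le2k$. Apply (2) and (3) to $G\subseteq W$ in the attacked profile and to $G\subseteq T$ in the sincere profile. Since $r\,b(r,m)$ increases in $r$, we get
$$\sum_{a\in S}|\mu_W(a)-\mu^*(a)|=O\Bigl(\tfrac1n\sqrt{km(k+m)\ln n}\Bigr).$$
This is $o(m/\sqrt n)$, because $k^2\ln n=o(nm)$ and $k\ln n=o(n)$. The bound passes to the average $\nu$, and Lemma 1 applies. ∎

The proof also shows that majority itself protects against these budgets if the chair can only add and delete individuals who vote sincerely. The differences between the rows of Table 1 come from instructed ballots.

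## 5 Arbitrary rules

The exhaustive screening rule is optimal up to logarithmic factors. We use the standard mixture argument of robust statistics: with enough recruits, the chair can imitate a society in which the targets really are more popular.

**Theorem 5.** *If $k\ge\sqrt{nm}\,\ln n$, then under IC no responsive rule protects against recruitments with budget $k$.*

*Proof.* Suppose that $f$ protects and that $c$ witnesses its responsiveness. We may take $k=\lceil\sqrt{nm}\ln n\rceil=o(n)$. Put $v=n+k$, $\theta=c/\sqrt v$, and $\lambda=k/(2v)$. Let $D$ be a uniformly random subset of $V$ of prescribed size $2m$ or $2m+1$. Let $\psi^\circ$ be drawn from the culture with popularity $(1+\theta)/2$ on $D$ and $1/2$ elsewhere.

Restricted to $D$, a ballot of $\psi^\circ$ has density $\Lambda(x)=\prod_{a\in D}(1+\theta x_a)$ relative to a uniform ballot. We have $\ln\Lambda\ge\theta\sum_ax_a-|D|\theta^2$ and $|D|\theta^2\le\lambda/2$. By Hoeffding's inequality, a uniform $x$ satisfies $\Lambda(x)<1-\lambda$ with probability at most
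$$\exp\Bigl(-\frac{\lambda^2}{8\theta^2|D|}\Bigr)=e^{-\Omega(\ln^2n)}.$$
Let $\Lambda'$ be the probability density proportional to $(\Lambda-1+\lambda)_+$. The $L^1$ distance between $1-\lambda+\lambda\Lambda'$ and $\Lambda$ is at most $2\,\mathbb E(1-\lambda-\Lambda)_+$, which is negligible.

Put each individual into $K^*$ independently with probability $\lambda$. Obtain $\psi$ by redrawing from $\Lambda'$ the opinions on $D$ of each member of $K^*$. Given $D$ and the other columns, the laws of $\psi$ and $\psi^\circ$ are at negligible total variation distance.

Let $P^*$ be the probability that a given member of $D$ is qualified under $\psi^\circ$ when $|D|=2m+1$. Lemma 2 gives $P^*=P_v(0)+o(1)$.

Now take $|D|=2m$ and draw $a$ uniformly from $V\setminus D$. Weighting by $L_a$ makes $a$ one more popular individual, so
$$P^*=\mathbb E[L_aF(\psi^\circ,a)]=\mathbb E[L_aF(\psi,a)]+o(1).$$
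By Lemma 2 for the set $V\setminus D$, the Cauchy–Schwarz inequality, and (1), the right side is $P_v(c)+o(1)$. This contradicts responsiveness. ∎

## 6 Polynomial-time rules

We now construct a cheaper attack, whose traces are computationally hard to find. In this section $|V|=v$, the number $\delta\in(0,1/10)$ is a fixed rational, and
$$h=\lfloor v^{1/2-\delta}\rfloor,\quad \ell=\lceil v^{3\delta}\rceil,\quad d=h\ell,\quad R=\lceil\ln^2v\rceil,\quad\kappa=\sqrt{2/\pi},\quad\rho=1-\pi/2 .$$

### 6.1 Exchanging a margin

A *weight vector* $w\in\mathbb Z^V$ records how often each individual occurs in $d$ independent uniform draws from $V$.

A *push* of a column $x\in\{-1,1\}^V$ along $w$ is the following random column $x'$. Draw independent standard normal variables $\zeta$ and $\xi_j$ for $j\in V$, and put
$$g_j=x_j|\xi_j|,\qquad\alpha=\frac1{\sqrt v}\sum_jg_j,\qquad\beta=\rho\alpha+\sqrt{1-\rho^2}\,\zeta,$$
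$$x'_j=\operatorname{sign}\Bigl(g_j+(\beta-\alpha)\frac{\sqrt v}d\,w_j\Bigr). \tag{4}$$
Only the at most $d$ entries with $w_j>0$ can change. If $x$ is uniform, then $g$ is a standard Gaussian vector, and the push moves its normalized sum from $\alpha$ to another standard normal value $\beta$. The constant $\rho$ is chosen so that the new margin forgets the old one.

Call $(x,w)$ *good* if
$$\Bigl|\sum_jx_j\Bigr|\le\sqrt v\ln v,\qquad\max_jw_j\le\ln v,\qquad\Bigl|\sum_jw_jx_j\Bigr|\le d^{2/3}.$$

**Lemma 3.** *A uniform column and an independent weight vector form a good pair except with negligible probability. Uniformly over good pairs, the conditional law of $v^{-1/2}\sum_jx'_j$ converges to the standard normal law.*

*Proof.* We have $\Pr(w_j\ge u)\le(d/v)^u$ for integers $u\ge1$, and $d\le v^{3/4}$. This gives the second condition. Hoeffding's inequality gives the other two, since $\sum_jw_j^2\le d\ln v$ when the second holds.

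Fix a good pair, and define the nondecreasing random function
$$\Delta(u)=\sum_j\bigl(\operatorname{sign}(g_j+u\sqrt v\,w_j/d)-x_j\bigr).$$
For $0\le u\le\ln^2v$, this is twice the number of $j$ with $x_j=-1$ and $|\xi_j|<u\sqrt v\,w_j/d$. These thresholds are $O(v^{-\delta})$, and $\Pr(|\xi_j|<y)=\kappa y(1+O(y^2))$. The indices with $x_j=-1$ have total weight $d/2+O(d^{2/3})$. Hence
$$\mathbb E\Delta(u)=\kappa u\sqrt v+o(\sqrt v),\qquad\operatorname{Var}\Delta(u)\le d,$$
uniformly in $u$. The same holds for $-\ln^2v\le u\le0$. Apply Chebyshev's inequality, with deviation $\sqrt v/\ln v$, on a grid of spacing $1/\ln v$, and use monotonicity between grid points. With probability $1-o(1)$,
$$\sup_{|u|\le\ln^2v}|\Delta(u)-\kappa u\sqrt v|=o(\sqrt v). \tag{5}$$

Put $z=v^{-1/2}\sum_jx_j$. Then $\alpha=\kappa z+\eta$, where $\eta=v^{-1/2}\sum_jx_j(|\xi_j|-\kappa)$. By the Berry–Esseen theorem, the law of $\eta$ tends to $\mathcal N(0,1-\kappa^2)$ uniformly in $x$. In particular $|\beta-\alpha|\le\ln^2v$ with probability $1-o(1)$. By (5), the new normalized margin differs by $o(1)$ in probability from
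$$z+\kappa(\beta-\alpha)=\bigl(1-\kappa^2\tfrac\pi2\bigr)z-\kappa\tfrac\pi2\,\eta+\kappa\sqrt{1-\rho^2}\,\zeta .$$
The coefficient of $z$ is zero. The other two terms are independent, and their variances are $\pi/2-1$ and $2-\pi/2$, which sum to one. ∎

For $1\le r\le v/(2h)$, an *$r$-scramble* $\psi$ is generated as follows. Independently draw an IC profile $\varphi$, weight vectors $w^1,\dots,w^r$, and a uniformly random sequence of disjoint $h$-element sets $D_1,\dots,D_r\subseteq V$. Push every column in $D_i$ along $w^i$, with independent randomness for each column.

Write $D=D_1\cup\dots\cup D_r$. In Lemmas 5 and 6 and Theorem 6, $a$ is a uniform member of $D$ and $b$ is a uniform member of $V\setminus D$.

### 6.2 The reduction

We show that a scramble can be manufactured from a planted clique instance without knowing the clique. The first step is a conversion from [5, 17], whose short proof is in the Appendix.

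**Lemma 4.** *Let $\sigma=1/\ln v$. There is a randomized polynomial-time map from bits to reals that, up to negligible total variation distance, sends $1$ to $\mathcal N(\sigma,1)$ and a fair bit to $\mathcal N(0,1)$.*

**Lemma 5.** *There is a randomized polynomial-time procedure that takes $r$ and a binary matrix $B$ with $v$ rows and $v-(r-1)h$ columns. It returns $R$ pairs $(\psi_i,\iota_i)$, where $\psi_i$ is a profile on $V$ and $\iota_i$ maps the columns of $B$ into $V$. Up to negligible total variation distance, the following hold.*

1. *Suppose that $B$ equals $1$ on $A\times C$, where $|A|=|C|=h$, and consists of independent fair bits elsewhere. Then the pairs are independent. For an $r$-scramble $\psi$, the pair $(\psi_i,\iota_i(e))$ has the law of $(\psi,a)$ if $e\in C$, and the law of $(\psi,b)$ if $e\notin C$.*
2. *If $r=1$ and $B$ consists of independent fair bits, then the $\psi_i$ are independent IC profiles.*

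*Proof.* We describe the procedure in three steps. For statement 2, read $A=C=\emptyset$.

*Step 1: independent Gaussian copies.* Apply Lemma 4 to each entry of $B$. From each resulting number $y$ form the $R$ numbers $y/\sqrt R+\xi_i-\bar\xi$, where $\xi_1,\dots,\xi_R$ are fresh standard normal variables with average $\bar\xi$. These numbers have identity covariance. We thus obtain $R$ independent matrices with independent normal entries of variance one. Their means are $\sigma'=\sigma/\sqrt R$ on $A\times C$ and zero elsewhere. Process each matrix independently as follows.

*Step 2: spreading the signal.* Draw a $v\times v$ matrix $H$ with independent columns, each of which records the counts of $\ell$ uniform draws from $V$. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/v$. For each column $y$ of the Gaussian matrix, draw a fresh jointly normal pair $(\alpha,\beta)$ with standard marginals and correlation $\rho$, and a fresh standard Gaussian vector $\xi$. Put
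$$\Gamma=\frac{(\beta-\alpha)\sqrt v}{\sigma'd}\,\Pi H,\qquad y'=\Pi\bigl(\Gamma y+(I-\Gamma\Gamma^{\mathsf T})^{1/2}\xi\bigr)+\frac\beta{\sqrt v}\mathbf 1 .$$
Output the column $\operatorname{sign}(y')$. Abort if $\|\Gamma\|>1/2$.

We first check that aborting has negligible probability. The matrix Bernstein inequality [20, Theorem 1.6] concerns independent mean-zero $v\times v$ matrices $Z_i$ of norm at most one. If $\sum\mathbb EZ_iZ_i^{\mathsf T}$ and $\sum\mathbb EZ_i^{\mathsf T}Z_i$ have norm at most $\ell$, it gives
$$\Pr\Bigl(\Bigl\|\sum Z_i\Bigr\|\ge u\Bigr)\le2v\exp\Bigl(-\frac{u^2/2}{\ell+u/3}\Bigr).$$
The matrix $\Pi H$ is such a sum, with one term for each draw. Its two variance matrices are $\ell\Pi$ and $\ell(1-1/v)I$. So, except with negligible probability, $\|\Pi H\|\le\sqrt\ell\ln v$ and all the values $|\beta-\alpha|$ are at most $\ln v$. Then
$$\|\Gamma\|=O\Bigl(\frac{\sqrt v\,\ln^4v}{h\sqrt\ell}\Bigr)=O(v^{-\delta/2}\ln^4v)=o(1).$$

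Given $H,\alpha,\beta$, the vector $\Gamma y+(I-\Gamma\Gamma^{\mathsf T})^{1/2}\xi$ is Gaussian with mean $\Gamma\,\mathbb Ey$ and identity covariance. For the analysis we give it this law also when the procedure aborts, which changes the output negligibly. We may then write it as $g^\circ+\Gamma\,\mathbb Ey$, where $g^\circ$ is standard Gaussian and independent of $H,\alpha,\beta$. Different columns have independent triples $(g^\circ,\alpha,\beta)$.

For a column outside $C$, we get $y'=\Pi g^\circ+\beta\mathbf 1/\sqrt v$. This is a standard Gaussian vector, so the output is uniform and independent of $H$.

For a column in $C$, we have $\mathbb Ey=\sigma'\mathbf 1_A$. The vector $w=H\mathbf 1_A$ records $h\ell=d$ uniform draws. It is thus a weight vector, common to all columns in $C$. Since $\Pi w=w-(d/v)\mathbf 1$,
$$y'=\Pi g^\circ+(\beta-\alpha)\frac{\sqrt v}d\,\Pi w+\frac\beta{\sqrt v}\mathbf 1=\Bigl(\Pi g^\circ+\frac\alpha{\sqrt v}\mathbf 1\Bigr)+(\beta-\alpha)\frac{\sqrt v}d\,w .$$
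The vector in parentheses is standard Gaussian, is independent of $w$, and has normalized sum $\alpha$. Moreover, $\beta-\rho\alpha$ is independent of it. By (4), the output is exactly a push of a uniform column along $w$.

*Step 3: assembling the profile.* Generate $r-1$ further blocks of $h$ pushed uniform columns directly, each block with its own weight vector. Assign all $v$ columns to the individuals by a uniformly random bijection, which defines $\iota_i$.

In statement 1 the result is an $r$-scramble, with the image of $C$ as $D_1$. The blocks are exchangeable, and so are the columns within a block and the unpushed columns. This gives the stated laws. In statement 2 all columns are independent and uniform.

We have used real arithmetic. The matrices under the square root have eigenvalues in $[3/4,1]$, and the variables whose signs are taken have bounded densities. Working with polynomially many bits therefore changes the output with negligible probability. ∎

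**Lemma 6.** *Assume the planted clique conjecture, and let $\tau$ be a polynomial-time computable function with values in $[0,1]$.*

1. *For an $r$-scramble $\psi$, we have $\mathbb E\tau(\psi,a)-\mathbb E\tau(\psi,b)\to0$, uniformly in $r$.*
2. *For a $1$-scramble $\psi$ and an IC profile $\varphi$, we have $\mathbb E\tau(\psi)-\mathbb E\tau(\varphi)\to0$.*

*Proof.* Suppose that one of the differences has absolute value at least $\eta>0$ for infinitely many $v$. We distinguish $G(v,1/2,3h)$ from $G(v,1/2)$ for those $v$.

Split the vertices into two halves. For each pair $(i_1,i_2)$, take the adjacency matrix between the first $i_1$ vertices of one half and the first $i_2$ vertices of the other. For each admissible $r$, pad it with fair bits to the dimensions in Lemma 5 and run that procedure. There are at most $v^3$ runs.

In the planted case, each half contains at least $h$ clique vertices with probability $1-o(1)$. Then some pair $(i_1,i_2)$, determined by the position of the clique, captures exactly $h$ of them on each side. Statement 1 of Lemma 5 applies to the runs with that pair.

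For statement 1, compute for each column $e$ the average of $\tau(\psi_i,\iota_i(e))$ over $i\le R$. Consider the run with the right pair and with an $r$ that attains the difference $\eta$. By Hoeffding's inequality, all averages are within $\eta/3$ of their expectations with probability $1-o(1)$. The planted columns then have the $h$ largest or the $h$ smallest averages. Accept if in some run one of these two sets consists of vertices of the graph and forms a clique. The graph $G(v,1/2)$ has no clique of size $h$ with probability $1-o(1)$, so it is rejected.

For statement 2, use only $r=1$. Accept if in some run the average of the $\tau(\psi_i)$ differs by more than $\eta/2$ from the average over $R$ fresh IC profiles. In the planted case this happens with probability $1-o(1)$. In the unplanted case, statement 2 of Lemma 5 and Hoeffding's inequality show that each run causes acceptance with negligible probability.

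In both cases the acceptance probabilities differ by $1-o(1)$, contrary to the conjecture. ∎

### 6.3 Control of efficient rules

A protective rule must judge a pushed individual by her old margin and everybody else by the margin it sees. Lemma 6 says that an efficient rule cannot tell the two kinds of individuals apart.

**Theorem 6.** *Assume the planted clique conjecture, and let $\varepsilon>0$. If $k\ge n^\varepsilon\max\{\sqrt n,m\}$, then under IC no responsive polynomial-time rule protects against recruitments with budget $k$.*

*Proof.* Suppose that $f$ protects and that $c$ witnesses its responsiveness. Decreasing $\varepsilon$ and $k$ if necessary, assume $k=o(n)$. Put $v=n+k$, choose $\delta<\min\{\varepsilon/4,1/10\}$, and let $r=\lceil2m/h\rceil$.

Let $\psi$ be an $r$-scramble of $\varphi$, and let $K^*$ be the union of the supports of its weight vectors. Then $|K^*|\le rd\le(2m+h)\ell\le k$. Both $D$ and $V\setminus D$ have at least $2m$ members, so Lemma 2 applies to both.

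Let $z(\psi,e)$ be the margin of $e$ in $\psi$ divided by $\sqrt v$. Fix an integer $U\ge1$, put $\chi(z)=\min\{e^{cz-c^2/2},U\}$, and let $Z$ be standard normal. Then
$$
\begin{aligned}
\mathbb E[\chi(z(\varphi,b))F(\varphi,b)]
&=\mathbb E[\chi(z(\psi,b))F(\psi,b)]+o(1)\\
&=\mathbb E[\chi(z(\psi,a))F(\psi,a)]+o(1)\\
&=\mathbb E[\chi(z(\psi,a))F(\varphi,a)]+o(1)\\
&=\mathbb E\chi(Z)\cdot P_v(0)+o(1).
\end{aligned}
$$
The first line uses Lemma 2 for $V\setminus D$ and the fact that column $b$ is unchanged. The second is Lemma 6 for the function $\chi F/U$, computed to precision $1/v$. The third is Lemma 2 for $D$. The fourth is Lemma 3, applied after conditioning on $\varphi$, the weight vectors, the sets $D_i$, and $a$.

Expanding the logarithm gives $L_b=\exp\bigl(c\,z(\varphi,b)-c^2/2+O(v^{-1/2})\bigr)$, uniformly over profiles. Thus $\min\{L_b,U\}=\chi(z(\varphi,b))+o(1)$. Also $L_b\le\min\{L_b,U\}+L_b^2/U$ and $\mathbb E\chi(Z)\le1$. Since $b$ is independent of $\varphi$, (1) yields
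$$P_v(c)\le P_v(0)+e^{c^2}/U+o(1).$$
As $U$ is arbitrary, this contradicts responsiveness. ∎

An unconditional proof of Theorem 6 would imply $\mathrm P\ne\mathrm{PSPACE}$, because the rule of Theorem 4 runs in polynomial space.

For groups smaller than $\sqrt n$, the same construction achieves the constructive goal of [21] in full.

**Theorem 7.** *Assume the planted clique conjecture. Let $0<\varepsilon<1/2$, $m\le n^{1/2-\varepsilon}$, and $k=\lceil n^{1/2+\varepsilon}\rceil$. There is a randomized polynomial-time algorithm that computes a recruitment $(\psi,V)$ with budget $k$ and has the following property. If $f$ is any polynomial-time rule that coincides with majority with probability $1-o(1)$ under IC, then under IC*
$$\Pr\bigl(S\subseteq f(\psi,V)\bigr)=1-o(1).$$

*Proof.* Put $v=n+k$ and choose $\delta<\min\{\varepsilon/4,1/10\}$, so that $d\le k$. Draw $D$ and $w$ as in a $1$-scramble. Declare each member of $D$ *favored* independently with probability $1/R$.

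For each column in $D$, draw $R$ independent pushes and mark one with the largest margin. A favored individual receives the marked push. Every other member of $D$ receives a uniformly random unmarked push. Given the $R$ pushes, the one that is used is uniform among them. Hence the resulting profile $\psi$ has exactly the law of a $1$-scramble.

Apply statement 2 of Lemma 6 to the indicator that $f$ differs from majority. It shows that $f$ coincides with majority on $\psi$ with probability $1-o(1)$. By Lemma 3, a push from a good pair has positive margin with probability at least $1/3$. Since $v(2/3)^R\to0$, all favored individuals have positive margin, and hence are qualified by $f$, with probability $1-o(1)$.

With probability $1-o(1)$ there are also at least $h/(2R)\ge m$ favored individuals outside the support of $w$.

The chair now proceeds as follows. She adds any set $K$ of $k$ outsiders, and draws $D$, $w$, and the favored set before looking at $\varphi$. She permutes these data so that the support of $w$ lies in $K$ and all members of $S$ are favored. She then performs the pushes, which change only ballots in $K$. The permutation is independent of $\varphi$, and both IC and $f$ are symmetric, so the success probability remains $1-o(1)$. ∎

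## 7 Conclusion

For symmetric responsive rules under impartial culture and groups of size $m=n^\beta$ with $0\le\beta<1$, we have determined the exponent of the largest budget that a rule can withstand. It is $1/2$ for independent or monotonic rules and $(1+\beta)/2$ for arbitrary rules. For polynomial-time rules it is $\max\{1/2,\beta\}$, assuming the planted clique conjecture. Thus, under that conjecture, efficiency costs a polynomial factor in resistance for every $0<\beta<1$.

Several questions remain. Our negative results do not cover rules that react only to leads much larger than $\sqrt n$, such as rules that consult a small panel for each individual. Theorem 7 gives complete capture only for $m\le n^{1/2-\varepsilon}$; for larger groups we show only that the damage is not $o(m)$. The bounds in Theorems 4 and 5 differ by a logarithmic factor. Finally, we have not treated control by partition, or cultures in which the sincere opinions within a ballot are correlated.

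## Appendix

*Proof of Lemma 4.* Let $g_0$ and $g_\sigma$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\sigma,1)$. The inequality $g_\sigma(y)>2g_0(y)$ forces $y>(\ln2)/\sigma$. Hence
$$\eta=\int(g_\sigma-2g_0)_+\le e^{-\Omega(\ln^2v)}.$$
The function $u=(2g_0-g_\sigma)_+$ has integral $1+\eta$.

Map the bit $1$ to a sample from $g_\sigma$, and the bit $0$ to a sample from $u/(1+\eta)$. A fair bit is then mapped to the density $\frac12\bigl(g_\sigma+u/(1+\eta)\bigr)$, whose $L^1$ distance from $g_0$ is at most $\eta$.

To sample from $u/(1+\eta)$, draw $y$ from $g_0$ and accept it with probability $u(y)/(2g_0(y))$. Each trial succeeds with probability at least $1/2$, so $v$ trials suffice except with probability at most $2^{-v}$. ∎
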